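# How Much Does a Weak Counterexample Cost? Limits of Data-Driven Policy Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven policy refinement alternates between finding an environment in which a policy is unsafe and repairing the policy. This paper determines how the number of rounds depends on the quality of the counterexamples. Suppose that the robustness function is smooth, possibly nonconvex, in $k$ policy or environment parameters, and that each counterexample is within $\eta$ of the worst one. We show that the standard loop reaches safety tolerance $\varepsilon$ in $\Theta(\varepsilon^{-k/2}\sqrt{1+\eta/\varepsilon})$ rounds in the worst case. The classical bound, which assumes only Lipschitz continuity, is $O(\varepsilon^{-k})$.

Our main result is a lower bound for every refinement procedure. With $m\ge3$ environment parameters and an unrestricted policy class, no procedure improves on the standard loop by a power of $\varepsilon$. For arbitrary counterexamples, the optimal exponent is exactly $\min\{2m/3,(m+1)/2\}$. In contrast, when the policy has few parameters, a different procedure removes the cost of weak counterexamples up to a logarithm.

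## Introduction

A reinforcement learning policy for a safety-critical task must behave well in conditions that its designer cannot list in advance (García and Fernández 2015). A common response is to let a verifier search for a failure, repair the policy, and repeat. Each repair can be a full training run, so the number of rounds matters.

This pattern descends from counterexample-guided abstraction refinement (Clarke et al. 2000) and inductive synthesis (Solar-Lezama et al. 2006). Baheri (2023) formulates it for policies, with Bayesian optimization as the verifier and inverse reinforcement learning as the repair step. Theorem 4 of that paper asserts convergence under assumptions that include the quality of the counterexamples, but it leaves both those assumptions and the rate unspecified. Quality does vary in practice. Bayesian optimization finds the worst environment only approximately, and adaptive stress testing seeks the most likely failure, which may be a very mild one (Lee et al. 2020).

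In optimization, the same loop is the adaptive discretization method of Blankenship and Falk (1976). The closest earlier result is the packing bound of Mutapcic and Boyd (2009), which gives $O(\varepsilon^{-d})$ rounds for Lipschitz constraints in $d$ variables. Recent work still relies on that analysis (Kurtz and van Parys 2026). Still (2001) proves errors quadratic in the mesh size for suitable fixed grids, and Seidel and Küfer (2019) obtain local quadratic convergence for a modified method under regularity assumptions. Half-dimensional exponents are familiar from convex approximation (Dudley 1974) and from counts of cuts for uniform approximation (Pirani 2026). The choice of counterexample has also been studied in discrete settings (Jha and Seshia 2014; Angluin and Dohrn 2017). To our knowledge, none of these works gives the worst-case number of rounds as a function of verifier accuracy.

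This work supplies that function and shows how far any other procedure could improve it. Write

$$R_k(\varepsilon,\eta)=\varepsilon^{-k/2}\sqrt{1+\eta/\varepsilon}.$$

In fixed dimension, the worst-case round counts are as follows.

| Robustness is smooth in | Standard loop | Best procedure |
|---|---|---|
| $m$ environment parameters | $\Theta(R_m)$ | $\min\{R_m,\varepsilon^{-2m/3}\}$, up to a factor $\varepsilon^{o(1)}$ |
| $d$ policy parameters | $\Theta(R_d)$ | $\varepsilon^{-d/2}$, up to a factor $\log(1/\varepsilon)$ |

Several ingredients are borrowed. Counting points together with their normals follows Dudley (1974), and the exponent $(k+1)/2$ is that of the volume of a spherical cap, as in Bárány and Larman (1988). Our faster procedure is a halving argument (Littlestone 1988) of the kind used for proper query learning (Hegedűs 1995; Hellerstein et al. 1996). The lower bounds for general procedures start from the hidden-singleton example of Angluin (1988). The main construction nests that example at several scales inside a single smooth function.

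## Problem Formulation and Methodology

Let $\Theta$ be a set of policies, $\mathcal X$ a set of environment configurations, and $J:\Theta\to[0,1]$ a reward. The robustness value $g(\theta;e)$ is nonnegative when policy $\theta$ meets the specification in configuration $e$. The configurations that can actually occur form a nonempty set $\mathcal E\subseteq\mathcal X$. The worst violation of a policy is

$$V(\theta)=\max_{e\in\mathcal E}\,\big(-g(\theta;e)\big).$$

We assume that this maximum is attained and that some policy is *safe*, meaning $V(\theta)\le0$.

Let $B_k$ be the Euclidean unit ball in $\mathbb R^k$, and let $\omega_k$ be its volume, with $\omega_0=1$. A function $f$ on $B_k$ is *smooth* if $|\nabla f|\le4$ and $\nabla f$ is $2$-Lipschitz. Other constants can be absorbed by rescaling. A smooth function satisfies

$$f(y)-f(x)\le D_{x,p}(y):=\langle p,y-x\rangle+|y-x|^2,\qquad p=\nabla f(x).\tag{1}$$

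We consider two settings.

- **(E)** $\mathcal X=B_m$, and every $g(\theta;\cdot)$ is smooth. Nothing is assumed about $\Theta$.
- **(P)** $\Theta\subseteq B_d$, and every $g(\cdot\,;e)$ extends to a smooth function on $B_d$. Nothing is assumed about $\mathcal X$.

**Verification with Accuracy $\eta$.** Fix $0<\varepsilon\le1/16$. In one round, a policy $\theta$ is submitted. If $V(\theta)<\varepsilon$, the verifier reports a *pass*. Otherwise it returns a *counterexample* $e\in\mathcal E$ with

$$-g(\theta;e)\ge\max\{\varepsilon,\;V(\theta)-\eta\}.$$

The case $\eta=0$ is exact minimization of robustness. Under (E), each $g(\theta;\cdot)$ varies by at most $8$. Under (P), the existence of a safe policy gives $V\le8$. We may therefore take $\eta\in[0,8]$, where $\eta=8$ permits arbitrary counterexamples.

**Refinement.** The *standard loop* submits, in round $t$, a policy $\theta_t$ with

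$$g(\theta_t;e_s)\ge0\qquad\text{for all }s<t,\tag{2}$$

and stops at the first pass. It is *greedy* if $\theta_t$ maximizes $J$ subject to (2). This is our reading of the constrained update in the proof of Theorem 1 of Baheri (2023), with all counterexamples retained. The output of the greedy loop earns at least the reward of every safe policy.

A general *procedure* knows $\Theta$, $J$ and all of $g$. It may randomize, compute without limit, and submit any policies in $\Theta$. It learns about $\mathcal E$ only through the verifier. We call it *successful* if it obtains a pass with probability at least $1/2$ for every admissible $\mathcal E$ and every $\eta$-accurate verifier.

## Theoretical Results

We prove five results:

1. An upper bound on the number of rounds of the standard loop.
2. An obstacle-avoidance example that attains this bound.
3. A lower bound for every procedure under (E).
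4. A faster procedure under (E) when $m\le2$.
5. Nearly matching bounds for every procedure under (P).

The upper bounds rest on one geometric observation. For $x\in B_k$ and $|p|\le4$, define the tube

$$T(x,p)=\Big\{x-\tfrac{\lambda}{2}p+w:\ \tfrac12\le\lambda\le\tfrac34,\ |w|\le\tfrac{\sqrt\varepsilon}{4}\Big\}.$$

Its axis has length $|p|/8$. For $\varepsilon\le8$, it lies in the ball of radius $4$. If $z\in T(x,p)$, then for every $y$,

$$|z-y|^2-|z-x|^2=\lambda D_{x,p}(y)+(1-\lambda)|y-x|^2-2\langle w,y-x\rangle\ge\lambda D_{x,p}(y)-\frac{\varepsilon}{4}.\tag{3}$$

The last step completes the square and uses $|w|^2/(1-\lambda)\le\varepsilon/4$. In particular,

$$D_{x,p}(y)\ge\varepsilon\quad\Longrightarrow\quad|z-y|^2\ge|z-x|^2+\varepsilon/4.\tag{4}$$

**Lemma 1. (Counting Tubes).** *Let $0<\varepsilon\le8$ and $\eta\ge0$. For $t=1,\dots,N$, let $x_t\in B_k$, $|p_t|\le4$ and $D_t=D_{x_t,p_t}$. Suppose that $D_t(x_s)\ge\varepsilon$ for $s>t$, and that $D_t(x_s)\ge-\eta$ for all $s,t$. Then $N\le20\cdot16^kR_k(\varepsilon,\eta)$.*

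**PROOF.** Consider the following subsets of $\mathbb R^{k+1}$:

$$K_t=\Big\{(z,u):\ z\in T(x_t,p_t),\ \ |z-x_t|\le u<\sqrt{|z-x_t|^2+\varepsilon/4}\Big\}.$$

By (4), if $(z,u)\in K_t$ and $s>t$, then $u<|z-x_s|$. The sets are therefore pairwise disjoint.

Let $\delta(z)=\min_s|z-x_s|$. By (3), every $z$ in the $t$-th tube satisfies $|z-x_t|^2\le\delta(z)^2+\eta+\varepsilon/4$. Hence all the sets $K_t$ lie in

$$\{(z,u):\ |z|\le4,\ \ \delta(z)\le u\le\delta(z)+\sqrt{\eta+\varepsilon}\},$$

which has volume $\omega_k4^k\sqrt{\eta+\varepsilon}$.

Now put $\beta=|p_t|/\sqrt\varepsilon$. The $t$-th tube contains $1+\lfloor\beta/4\rfloor\ge(1+\beta)/5$ balls of radius $\sqrt\varepsilon/4$ with disjoint interiors. On this tube, $|z-x_t|\le3|p_t|/8+\sqrt\varepsilon/4$. So the interval of $K_t$ above $z$ has length at least

$$\frac{\varepsilon/4}{2|z-x_t|+\sqrt\varepsilon/2}\ge\frac{\sqrt\varepsilon}{4(1+\beta)}.$$

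The factors $1+\beta$ cancel, giving $\operatorname{vol}K_t\ge\omega_k(\sqrt\varepsilon/4)^k\sqrt\varepsilon/20$. Comparing volumes proves the lemma. ∎

**Theorem 1. (Convergence Rate of the Standard Loop).** *The standard loop receives at most $20\cdot16^mR_m(\varepsilon,\eta)$ counterexamples under (E), and at most $100\cdot16^dR_d(\varepsilon,\eta)$ under (P).*

**PROOF.** Write $v_t=-g(\theta_t;e_t)\ge\varepsilon$.

Under (E), take $x_t=e_t$ and $p_t=\nabla_eg(\theta_t;e_t)$. By (1),

$$D_t(e_s)\ge g(\theta_t;e_s)+v_t.$$

The right side is at least $\varepsilon$ for $s<t$, by (2). It is at least $v_t-V(\theta_t)\ge-\eta$ for every $s$. Apply Lemma 1 to the reversed sequence.

Under (P), take $x_t=\theta_t$ and $p_t=\nabla_\theta g(\theta_t;e_t)$, so that

$$D_t(\theta_s)\ge g(\theta_s;e_t)+v_t.$$

Fix $a=2^j\varepsilon\le8$ with $j\ge0$, and keep only the rounds with $a\le v_t<2a$. Among these rounds, the right side is at least $a$ for $s>t$. It is always at least $v_t-v_s-\eta\ge-(a+\eta)$. By Lemma 1, the number of these rounds is at most

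$$20\cdot16^dR_d(a,a+\eta)\le\sqrt2\cdot2^{-j/2}\cdot20\cdot16^dR_d(\varepsilon,\eta).$$

Finally, $\sqrt2\sum_{j\ge0}2^{-j/2}<5$. ∎

An exact verifier thus gives the square root of the classical bound, and accuracy $\eta=O(\varepsilon)$ is just as good. Arbitrary counterexamples add at most $1/2$ to the exponent. The next theorem shows that the whole interpolation is exact.

**Theorem 2. (Tightness of the Rate).** *For all $k\ge1$, $\varepsilon\le1/16$ and $\eta\in[0,8]$, there are an instance satisfying both (E) and (P) with $m=d=k$, and an $\eta$-accurate verifier, on which the greedy loop receives at least $\frac1{24}2^{-k}R_k(\varepsilon,\eta)$ counterexamples. The reward is linear, and the bound holds for every way of breaking ties.*

**PROOF.** The policy selects a position $\theta=(\theta',\theta^{(k)})$ in the cylinder $|\theta'|\le1/2$, $0\le\theta^{(k)}\le1/2$. Its reward is the height $\theta^{(k)}$. The environment places a round obstacle:

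$$g(\theta;e)=|\theta-e|^2-\sigma,\qquad\sigma=\min\{\varepsilon+\eta,\tfrac1{16}\},\qquad\mathcal E=\{e\in B_k:e^{(k)}\ge\sqrt\sigma\}.$$

Every position of height zero is safe. Since $V\le\sigma\le\varepsilon+\eta$, any counterexample meets the accuracy requirement.

When the submitted position has height at least $1/4$, the verifier centers the obstacle directly above it, at distance $\sqrt{\sigma-\varepsilon}$. This center lies in $\mathcal E$, and the violation is exactly $\varepsilon$. At lower heights, the verifier answers in any valid way.

No position satisfying (2) is higher than $\theta_t$. The positions newly excluded in round $t$ therefore lie in a cap of radius $\sqrt\varepsilon$ and depth $\sqrt\sigma-\sqrt{\sigma-\varepsilon}\le\varepsilon/\sqrt\sigma$. This cap has volume at most $\omega_{k-1}\varepsilon^{(k+1)/2}/\sqrt\sigma$.

Such rounds continue until the upper half of the cylinder, of volume $\omega_{k-1}2^{-k-1}$, has been excluded. This takes at least $2^{-k-1}\varepsilon^{-k/2}\sqrt{\sigma/\varepsilon}$ rounds. The claim follows from $\sigma\ge(\varepsilon+\eta)/129$. ∎

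This verifier returns the highest obstacle that causes a violation of at least $\varepsilon$. If likelihood increases with height, it is simply reporting the most likely failure.

In this example, a procedure could go faster by bisecting on the height. Our main theorem shows that for richer policy classes no such shortcut exists.

**Theorem 3. (Lower Bound for Every Procedure).** *Let $m\ge1$, $\kappa=\min\{1,m/3\}$ and $0<\gamma<\kappa$. There are $c_0,\varepsilon_0>0$, depending only on $m$ and $\gamma$, with the following property. For all $\varepsilon\le\varepsilon_0$ and $\eta\in[0,8]$, there are a finite $\Theta$ and a function $g$ satisfying (E) such that every successful procedure, for some $\mathcal E$ and some $\eta$-accurate verifier, receives in expectation at least*

$$c_0\,\varepsilon^{-m/2}\sqrt{\min\{1+\eta/\varepsilon,\ \varepsilon^{\gamma-\kappa}\}}$$

*counterexamples.*

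**PROOF.** We build a nested combination lock. The entries of a combination must be found in order, and testing one guess for one entry requires opening a smaller lock. We then encode the lock in a smooth function.

*Step 1: The policies.* Fix a rooted tree of depth $L$ in which each node at depth $j-1$ has $b_j$ children. Fix positive integers $n_1,\dots,n_L$ with

$$b_j\ge12n_j\qquad(1\le j\le L).\tag{5}$$

Put $N_j=n_{j+1}\cdots n_L$, with $N_L=1$, and let $n=N_0$.

We define *profiles* recursively. A profile at a node of depth $j$ assigns a value in $\{0,\dots,N_j\}$ to each leaf below that node. At a leaf, the only profile has value $0$. At a node of depth $j-1$, a profile $h$ consists of an ordered list of distinct children $c_1,\dots,c_{n_j}$ and a profile $h_\ell$ at each $c_\ell$. Its values are

$$h(x)=\begin{cases}(\ell-1)N_j+h_\ell(x)&\text{if }x\text{ is below }c_\ell,\\ n_jN_j&\text{if }x\text{ is below an unlisted child.}\end{cases}$$

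Here a leaf counts as below itself. By induction, every profile has a leaf of value $0$.

The policies are the profiles at the root. In Step 4 we choose points $e(x,i)\in B_m$, for leaves $x$ and $1\le i\le n$, and smooth functions $g(h;\cdot)$ such that

$$g(h;e(x,i))=\varepsilon\,(h(x)-i).\tag{6}$$

For a hidden root profile $h^*$, let $\mathcal E=\{e(x,i):1\le i\le h^*(x)\}$. Then $h^*$ is safe, and $V\le n\varepsilon$. Any counterexample therefore meets the accuracy requirement, provided that $n\le1+\eta/\varepsilon$.

*Step 2: The verifier.* An *address* of depth $j$ is a sequence $a=(\ell_1,c_1,\dots,\ell_j,c_j)$, where $c_1,\dots,c_j$ is a path from the root and $1\le\ell_i\le n_i$. Its node is $c_j$. The empty address belongs to the root.

For each address $a$ of depth $j-1<L$, independently draw a uniformly random ordered list $\mathrm{key}_a(1),\dots,\mathrm{key}_a(n_j)$ of distinct children of its node. Let $h^a$ be the profile with this list and with subprofiles $h^{(a,\ell,\mathrm{key}_a(\ell))}$. At depth $L$, let $h^a$ be the only profile. Set $h^*=h^\emptyset$.

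For a profile $h$ at the node of $a$, define a routine $\mathrm{Check}(h,a)$. At depth $L$ it returns *match*. At depth $j-1$, let $c_1,\dots,c_{n_j}$ be the list of $h$, and do the following for $\ell=1,\dots,n_j$:

1. Run $\mathrm{Check}(h_\ell,(a,\ell,c_\ell))$. If it returns a leaf, stop and return that leaf.
2. Otherwise, *test* whether $\mathrm{key}_a(\ell)=c_\ell$. If the test fails, stop and return the first leaf at which $h_\ell$ is $0$.

If all $n_j$ stages finish, return *match*.

By induction, a match implies $h=h^a$. We claim also that any returned leaf $x$ satisfies $h(x)<h^a(x)$. Suppose that $x$ is returned at stage $\ell$. The first $\ell-1$ entries of the two lists then agree.

- If $c_\ell=\mathrm{key}_a(\ell)$, the leaf came from the recursive call. Both profiles add the same offset below $c_\ell$, so the claim follows by induction.
- Otherwise, $c_\ell$ appears later in $\mathrm{key}_a$ or not at all, so $h^a(x)\ge\ell N_j$. Moreover $h_\ell(x)<N_j$, either by induction or because $h_\ell(x)=0$. Thus $h(x)<\ell N_j$.

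Given a policy $h$, the verifier runs $\mathrm{Check}(h,\emptyset)$. On a match it reports a pass. On a leaf $x$ it returns $e(x,h(x)+1)$. By the claim, this point belongs to $\mathcal E$, and by (6) its violation is $\varepsilon$. The verifier is therefore valid.

*Step 3: Counting tests.* Reveal the outcome of every test to the procedure. These outcomes and the submitted policy determine the verifier's answer, so this can only help.

Identify each test with its address $(a,\ell,c)$. For $j\ge1$, let $X_j$ be the number of distinct tests of depth $j$ ever performed, and let $Y_j$ be the number of those that succeed. Let $X_0$ be the indicator of obtaining a pass. For every $j\ge0$, $X_j$ equals the number of depth-$j$ addresses at which Check has returned a match. A match at depth $j-1$ requires $n_j$ successful tests of its own, so

$$Y_j\ge n_jX_{j-1}.\tag{7}$$

Call a new test of the entry $\mathrm{key}_a(\ell)$ *early* if fewer than $b_j/4$ distinct tests of that entry precede it. An entry is tested only after all earlier entries of its key have been found. No later entry is tested until it has been found itself. Hence, given the history, an entry not yet found is uniform over the children that are neither earlier entries nor rejected guesses.

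At an early test there are at least $b_j-n_j-b_j/4\ge b_j/2$ such children. A new test of an entry that has already been found always fails. So each early test succeeds with conditional probability at most $2/b_j$, and the expected number of early successes is at most $2\,\mathbb EX_j/b_j$.

Every other success is preceded by at least $b_j/4$ distinct tests of the same entry, and each entry has at most one distinct successful test. There are thus at most $4X_j/b_j$ such successes. Altogether,

$$\mathbb EY_j\le6\,\mathbb EX_j/b_j.\tag{8}$$

By (7) and (8), $\mathbb EX_j\ge(b_jn_j/6)\,\mathbb EX_{j-1}$. Also $\mathbb EX_0\ge1/2$. Each failed test ends its round with a counterexample. Using (5) and (8), the expected number of counterexamples is at least

$$\mathbb E(X_L-Y_L)\ge\tfrac12\,\mathbb EX_L\ge\frac{n}{4\cdot6^L}\prod_{j=1}^Lb_j.\tag{9}$$

By averaging, this holds for some fixed choice of the keys.

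*Step 4: The smooth encoding.* Let $\rho_j=K\sqrt{\varepsilon N_{j-1}}$, where $K=K(m,L)$ is a large constant. The *core* of a cube is the concentric cube with half the side length.

Assign to the depth-one nodes nonoverlapping $m$-dimensional cubes of side $\rho_1$ inside $[-m^{-1/2},m^{-1/2}]^m\subseteq B_m$. In each cube, use centered coordinates $(y,u)\in\mathbb R^{m-1}\times\mathbb R$. Assign to each node $v$ of depth $j\ge2$ a cube in the $y$ coordinates, with side $\rho_j$ and center $y_v$. Place it inside the core of its parent's $y$-cube, without overlapping its siblings. For depth-one nodes, set $y_v=0$. These placements are possible with

$$b_1=\Big\lfloor\frac{2}{K\sqrt{m\varepsilon n}}\Big\rfloor^{m},\qquad b_j=\Big\lfloor\frac{\sqrt{n_{j-1}}}{2}\Big\rfloor^{m-1}\quad(j\ge2).\tag{10}$$

Let $e(x,i)$ be the point with coordinates $(y_x,\ i\rho_1/(4n))$ in the cube of the depth-one ancestor of $x$. This point lies in the core of that cube.

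In dimensions $m$ and $m-1$, fix a $C^\infty$ cutoff $\chi$ that equals $1$ on the core of the centered unit cube and is supported in the interior of that cube. Given a policy $h$, let $\tau(v)$ be its largest value below the node $v$. The values of $h$ below any node of depth $j-1$ differ by at most $N_{j-1}$. So for $v$ of depth $j$, the increment $\Delta(v)=\tau(v)-\tau(\mathrm{parent}(v))$ satisfies $|\Delta(v)|\le N_{j-1}$.

On the cube of a depth-one node $c$, define

$$g(h;(y,u))=\varepsilon\,\chi\Big(\frac{(y,u)}{\rho_1}\Big)\Bigg[\tau(c)-\frac{4nu}{\rho_1}+\sum_{j=2}^L\ \sum_{\substack{v\text{ below }c\\ \text{of depth }j}}\Delta(v)\,\chi\Big(\frac{y-y_v}{\rho_j}\Big)\Bigg].$$

Set $g=0$ outside these cubes. At $e(x,i)$, the cutoffs of $x$ and its ancestors equal $1$, and all others vanish. The sum telescopes, which gives (6).

It remains to check smoothness. At any point, at most one term of each depth contributes. A depth-$j$ term has amplitude at most $\varepsilon N_{j-1}=\rho_j^2/K^2$ and length scale $\rho_j\le\rho_1$. The constant and linear terms have amplitude $O(\rho_1^2/K^2)$ and length scale $\rho_1$. By the product rule, derivatives of $g$ of order $r\in\{0,1,2\}$ are at most $C_mL\rho_1^{2-r}/K^2$, where $C_m$ depends only on $m$. Since $b_1\ge1$ forces $\rho_1\le2$, a large enough $K$ makes every $g(h;\cdot)$ smooth. The function $g$ does not depend on the keys.

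*Step 5: The parameters.* Put $\nu=\min\{1+\eta/\varepsilon,\varepsilon^{\gamma-\kappa}\}$. Below, $\gtrsim$ hides positive constants depending only on $m$ and $\gamma$. We will have $n\le\nu$, so $\varepsilon n\le\varepsilon^\gamma$. For small $\varepsilon$, (10) then gives $b_1\gtrsim(\varepsilon n)^{-m/2}$.

If $m=1$, take $L=1$ and $n_1=\lfloor\nu\rfloor$. Then $b_1/n_1\gtrsim\varepsilon^{-1/2}\nu^{-3/2}\ge\varepsilon^{-3\gamma/2}$, so (5) holds for small $\varepsilon$.

If $m\ge2$, put $q_0=\min\{1,(m-1)/2\}$, and note that $\kappa\,(1-q_0+m/2)=m/2$. Choose $0<q<q_0$ and $L\ge2$. Let $\alpha_j=\alpha_1q^{j-1}$ for $1\le j<L$, normalized to sum to $1$. As $q\uparrow q_0$ and $L\to\infty$, we have $\alpha_1\to1-q_0$. We can therefore fix $q$ and $L$, depending only on $m$ and $\gamma$, such that

$$(\kappa-\gamma)(\alpha_1+m/2)<m/2.\tag{11}$$

Take $n_j=\lfloor\nu^{\alpha_j}\rfloor$ for $j<L$, and $n_L=1$. Then

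$$b_1/n_1\gtrsim\varepsilon^{-m/2}\,\nu^{-(\alpha_1+m/2)},$$

which tends to infinity as $\varepsilon\to0$, by (11). Since $q<(m-1)/2$, condition (5) also holds for all $j\ge2$ once $\nu$ exceeds a constant $\nu_0(m,\gamma)$. If $\nu\le\nu_0$, use $L=1$ and $n_1=1$ instead. Then (5) again holds for small $\varepsilon$.

In every case $\nu\ge n\gtrsim\nu$, and either $m=1$ or $n_L=1$. So (10) gives

$$n\prod_{j=1}^Lb_j\gtrsim n\,(\varepsilon n)^{-m/2}\,n^{(m-1)/2}=\varepsilon^{-m/2}\sqrt n.$$

Substituting into (9) completes the proof. ∎

For $m\ge3$ and any fixed $\gamma\in(0,1)$, Theorems 1 and 3 show that the standard loop is optimal up to a constant factor whenever $\eta\le\varepsilon^\gamma$. For all $\eta$, it is optimal up to a factor $\varepsilon^{o(1)}$. No choice of repair step, including inverse reinforcement learning or entropy regularization, can improve the exponent.

For $m\le2$, the lower bound stops growing near $\varepsilon^{-2m/3}$. To show that this is the true limit, we use the following procedure.

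**Refinement by Central Signatures.** Give each policy a *signature* in $\mathbb R^M$, one coordinate of which is $\lfloor J(\theta)/\varepsilon\rfloor$. Suppose that there are at most $F$ distinct signatures. A member of a nonempty set $S$ of signatures is *central* if, in each coordinate, at least $|S|/M$ members of $S$ are no larger than it.

A central member always exists. For a fixed coordinate, fewer than $|S|/M$ members violate the condition, as one sees by considering the largest violator. So fewer than $|S|$ members violate it in some coordinate.

The procedure keeps a set of live policies, initially $\Theta$. It submits a live policy whose signature is central among the live signatures.

- After a counterexample $e$, it discards all policies with $g(\theta;e)<0$.
- After a pass, it records the submitted policy and discards all policies whose reward coordinate is no larger.

When no live policy remains, it returns the last recorded one. A safe policy can be discarded only after a pass. Hence the output has $V<\varepsilon$, and its reward is at least that of every safe policy minus $\varepsilon$.

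Call a round *decisive* if there is a coordinate in which every surviving policy strictly exceeds the submitted one. Every pass is decisive. A decisive round removes at least a $1/M$ fraction of the live signatures, so

$$\#\{\text{decisive rounds}\}\le1+M\ln F.\tag{12}$$

**Theorem 4. (Faster Refinement in One or Two Environment Parameters).** *Under (E) with $m\in\{1,2\}$, and with arbitrary counterexamples, the signatures can be chosen so that this procedure stops within $O(\varepsilon^{-2m/3}\log(1/\varepsilon))$ rounds.*

**PROOF.** Let $\mu=\varepsilon^{1/2-m/6}\le1$. Call a counterexample $e$ to $\theta$ *steep* if $p=\nabla_eg(\theta;e)$ satisfies $|p|\ge\mu$.

If $|p|<\mu$, then $D_{e,p}(y)\ge-\mu^2/4$ for all $y$. Every submitted policy is safe on all earlier counterexamples. As in Theorem 1, Lemma 1 therefore bounds the number of non-steep counterexamples by $O(R_m(\varepsilon,\mu^2))=O(\varepsilon^{-2m/3})$.

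We now make all steep rounds decisive. Consider the hyperplanes on which some coordinate is an integer multiple of $\mu/(8\sqrt m)$. Let $Z$ be the union of $\sqrt\varepsilon/4$-nets of their intersections with the ball of radius $4$. We can take

$$|Z|=O(\mu^{-1}\varepsilon^{-(m-1)/2})=O(\varepsilon^{-m/3}).$$

If $|p|\ge\mu$, the axis of $T(e,p)$ has length at least $\mu/8$, so it meets one of these hyperplanes. Thus the tube contains a point of $Z$.

Let $G_\theta=\{y\in B_m:g(\theta;y)\ge0\}$. Discard at the outset the policies with $G_\theta=\emptyset$, none of which is safe. Besides the reward coordinate, use one coordinate for each $z\in Z$, namely

$$-\big\lfloor4\operatorname{dist}(z,G_\theta)^2/\varepsilon\big\rfloor.$$

Each coordinate takes $O(1/\varepsilon)$ values. Hence $M=|Z|+1$ and $\ln F=O(M\log(1/\varepsilon))$.

Let $e$ be a steep counterexample to $\theta$, and take $z\in Z\cap T(e,p)$. By (1), $D_{e,p}\ge\varepsilon$ on $G_\theta$. So (4) gives

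$$\operatorname{dist}(z,G_\theta)^2\ge|z-e|^2+\varepsilon/4.$$

Every surviving policy $\tilde\theta$ has $e\in G_{\tilde\theta}$, and hence $\operatorname{dist}(z,G_{\tilde\theta})^2\le|z-e|^2$. The round is therefore decisive in coordinate $z$. By (12), steep rounds and passes together number $O(M^2\log(1/\varepsilon))=O(\varepsilon^{-2m/3}\log(1/\varepsilon))$. ∎

Theorems 1, 3 and 4 give the optimal exponent under (E) for arbitrary counterexamples. For $m=1,2,3,4,5,\dots$, it equals $\frac23,\frac43,2,\frac52,3,\dots$. The last theorem shows that the picture changes when the policy, rather than the environment, has few parameters.

**Theorem 5. (Low-Dimensional Policies).** *Fix $d$. Under (P), with arbitrary counterexamples, the signatures can be chosen so that the procedure stops within $O(\varepsilon^{-d/2}\log(1/\varepsilon))$ rounds. Conversely, in the worst case under (P), every successful procedure needs $\Omega(\varepsilon^{-d/2})$ rounds in expectation, even when $\eta=0$.*

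**PROOF.** Let $Z$ be a $\sqrt\varepsilon/4$-net of the ball of radius $4$, of size $O(\varepsilon^{-d/2})$. Every tube contains a point of $Z$. Partition $B_d$ into $O(\varepsilon^{-d})$ pieces of diameter at most $\varepsilon/100$, and let $\bar\theta$ be a fixed point of the piece containing $\theta$. Use the reward coordinate and the coordinates $|z-\bar\theta|^2$ for $z\in Z$. Each of the latter is within $\varepsilon/10$ of $|z-\theta|^2$, and $F=O(\varepsilon^{-d-1})$.

Given a counterexample $e$ to $\theta$, let $p=\nabla_\theta g(\theta;e)$ and take $z\in Z\cap T(\theta,p)$. By (1) and (4), every surviving policy $\tilde\theta$ satisfies $|z-\tilde\theta|^2\ge|z-\theta|^2+\varepsilon/4$. Since $\varepsilon/4>2\varepsilon/10$, every round is decisive. The upper bound follows from (12).

For the lower bound, let $\Theta$ be a maximal $\sqrt\varepsilon$-separated subset of $B_d$, so that $|\Theta|\ge\varepsilon^{-d/2}$. Take $g(\theta;e)=|\theta-e|^2-\varepsilon$ and $\mathcal E=\Theta\setminus\{\theta^*\}$, where $\theta^*$ is uniform in $\Theta$. The policy $\theta^*$ is safe. For any other policy $\theta$, the worst environment is $e=\theta$, which reveals only that $\theta\ne\theta^*$. The first $t$ rounds therefore contain a pass with probability at most $t/|\Theta|$. So a successful procedure uses more than $\lfloor|\Theta|/4\rfloor$ rounds with probability at least $1/4$. ∎

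Smoothness is needed for these improvements. The last example, with $g=|\theta-e|-\varepsilon$ and an $\varepsilon$-separated set, forces $\Omega(\varepsilon^{-d})$ rounds. Under the Lipschitz assumption alone, as in Theorem 2 of Baheri (2023), the classical packing bound is therefore optimal in order.

## Conclusions and Future Directions

We have quantified how counterexample quality governs data-driven policy refinement. Verifier error $\eta$ multiplies the worst-case round count of the standard loop by $\sqrt{1+\eta/\varepsilon}$. A better repair step can remove this cost, up to a logarithm, for low-dimensional policies. For unrestricted policies, it can limit the cost in one or two environment parameters, and it cannot improve the exponent in three or more.

Several questions remain. Theorems 4 and 5 lose a logarithm, and Theorem 3 loses an arbitrarily small power of $\varepsilon$ for the weakest verifiers. The procedure based on central signatures is economical in rounds but is not claimed to be computationally efficient. Finally, our lower bounds for general procedures assume that the admissible environments are discovered only through the verifier. Determining the combined cost of simulation and retraining for a specific Bayesian optimizer would be a natural next step.
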